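# Conditional Probability Estimation Lower Bounds and the Optimality of Conditional PECOC

Claude

*Autonomous unpublished manuscript*

## Abstract

We study reductions from estimating the conditional probability of one of $n$ labels to regression, in which a label trains at most $t$ regressors and its probability is an arbitrary function of their outputs. The conditional probability tree, PECOC, and the $k$-way construction between them all have this form. We prove that, without label-dependent importance weights, their tradeoff between computation and squared loss multiplier is optimal in this class. For every $k$ the computation is optimal up to an absolute constant, and for every fixed depth the leading constant is optimal too. For polynomial $t$, the best multiplier is a staircase with steps $4,16,36,\ldots$. The proof converts a reduction into a quantum query algorithm.

## 1 Introduction

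How much robustness must be given up in order to estimate the conditional probability of a label $y\in\{1,\ldots,n\}$ quickly? Beygelzimer, Langford, Lifshits, Sorkin and Strehl [8] measure robustness by the *multiplier* $C$ that converts the average squared loss of the underlying regressors into a bound on the squared loss of the estimate. Their conditional PECOC construction, a $k$-way tree of depth $m=\log_k n$, uses $t$ regressors per label, where

$$t=(k-1)m,\qquad C=4m^2\Big(\frac{k-1}{k}\Big)^2. \tag{1}$$

The binary tree ($k=2$) has $t=\log_2 n$ and $C=\log_2^2 n$. PECOC [13] ($k=n$) has $t=n-1$ and $C<4$.

This construction makes many choices that could be wasteful: nested label sets, binary targets, equal weights, and a decoder that multiplies node estimates. We show that changing all of them at once gains essentially nothing.

### 1.1 Main Results

Call a reduction *local* if it estimates the probability of $y$ from the regressors that $y$ trains. Call it *unskewed* if all labels taking part in a given regression problem have the same importance weight there. All the estimators analyzed in [8] are of this kind. For unskewed local reductions we prove the following.

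1. **The whole curve (1) is optimal.** For every $k$ and $m$, multiplier at most $4m^2$ on $k^m$ labels requires $t=\Omega(km)$. Computation $O(\log n)$ forces $C=\Omega(\log^2 n)$, matching the binary tree (Corollary 2).
2. **The best multiplier moves in steps.** If $t=n^\gamma$ and $1/\gamma$ is not an integer, it tends to $4\lceil 1/\gamma\rceil^2$. Any $t=o(n)$ already raises PECOC's multiplier from 4 to at least $16-o(1)$ (Corollary 3).
3. **At fixed depth, both constants are exact.** For fixed $m$, multiplier $4m^2+o(1)$ requires $t\ge(1-o(1))\,m\,n^{1/m}$ (Theorem 7).

The underlying inequality, Theorem 1, tolerates weaker assumptions. Weights that vary by a factor $\rho$ within a problem weaken its bound on $C$ by only a factor $\rho$. An additive error $n^{-\Omega(1)}$ in the guarantee leaves the $\Omega(\log^2 n)$ bound intact (Theorem 8).

### 1.2 Prior Work

The upper bound (1) comes from [8], building on [13]. Wydmuch et al. [15] give related upper bounds for multilabel trees. Lower bounds on regret multipliers are known for multiclass classification [9] and partial labels [7], but we know of no published lower bound for the tradeoff (1).

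Langford [12] asked whether logarithmic computation and a constant multiplier are compatible. We show that they are not for local reductions of bounded skew. His formulation admits other reductions, such as those that consult regressors the label never trains, and we make no claim about these.

Our proof borrows from several sources. Obtaining an input-independent isometry from an identity between Gram matrices is how Belovs and Yolcu [5] turn solutions of the quantum adversary bound [14] into algorithms. The same device and its power series are standard in operator theory [1]. Farhi, Goldstone, Gutmann and Sipser [10] used the polynomial method [4] to show that $j$ quantum queries to $N$ bits distinguish at most $\sum_{l\le j}\binom Nl$ strings. That bound is vacuous here, since a tree already has $N=n-1$ regressors. We localize their count by randomizing the coordinates a label does not use, as in the probabilistic proof of Hansel's lemma [11, 3].

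The new steps are the passage from an arbitrary decoder to a Gram identity, a truncation that loses no constant factor in the number of queries, and the analysis of near-equality in Section 4. No result from quantum computing is assumed.

### 1.3 Outline

Section 2 defines the model. Section 3 proves the main inequality and its consequences. Section 4 determines the leading constant at fixed depth, and Section 5 treats additive error.

## 2 Problem Setting

The lower bounds use a single observation $x$, which we suppress. Thus $P$ is a distribution on $Y=\{1,\ldots,n\}$, with $n\ge2$.

A reduction specifies finitely many regression problems, independently of the learned regressors. An example with label $y$ enters problem $i$ with weight $w_i(y)\ge0$ and target $a_i(y)\in[0,1]$, where $\sum_i w_i(y)\le1$. Let

$$T(y)=\{i:w_i(y)>0\},\qquad B_i=\{y:w_i(y)>0\}\ne\emptyset .$$

The reduction has *computation* $t$ if $|T(y)|\le t$ for all $y$. It has *skew* $\rho$ if $w_i(y)\le\rho\,w_i(z)$ whenever $y,z\in B_i$, and is *unskewed* if $\rho=1$. Different problems may have very different weights in an unskewed reduction.

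The regressors output numbers $f_i\in[0,1]$. The reduction is *local* if its estimate $Q(y)$ is a function of $y$ and $(f_i)_{i\in T(y)}$. This function need not be continuous or efficiently computable, and $Q$ need not sum to one. Randomizing the decoder does not help, by Jensen's inequality.

Under $P$, problem $i$ has total weight $W_i=\sum_yP(y)w_i(y)$. When $W_i>0$, its optimal prediction is $p_i=\sum_yP(y)w_i(y)a_i(y)/W_i$. Put

$$\ell_P(Q)=\sum_yP(y)\,(Q(y)-P(y))^2,\qquad \operatorname{reg}_P(f)=\sum_{i:W_i>0}W_i\,(f_i-p_i)^2 .$$

The reduction has *multiplier* $C$ if $\ell_P(Q)\le C\operatorname{reg}_P(f)$ for all $P$ and $f$.

Theorem 3 of [8] states that for conditional PECOC, with $k$ a power of 2, the error $(Q(y)-P(y))^2$ is at most the constant $C$ in (1) times the average of $(f_i-p_i)^2$ over $T(y)$. (Node estimates are clipped to $[0,1]$.) Setting $w_i(y)=1/t$ on $T(y)$ and averaging over $y\sim P$ gives an unskewed local reduction with parameters (1), for any $n\le k^m$. Our lower bounds assume only the averaged guarantee, so they apply to the pointwise one as well.

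Restricting a reduction to a subset of the labels preserves its multiplier. The bounds therefore also limit how many labels can have $|T(y)|\le t$ in an unbalanced construction.

## 3 A Lower Bound for Local Reductions

Write $N_j=\binom{2t+j}{j}$ and $(s)_+=\max\{s,0\}$.

**Theorem 1.** *For every local reduction on $n$ labels with computation $t$, skew $\rho$ and multiplier $C$,*

$$\frac{\sqrt{\rho C}}{2}\ \ge\ \sum_{j\ge0}\Big(1-\sqrt{N_j/n}\Big)_+^2. \tag{2}$$

The left side plays the role of a number of quantum queries. PECOC corresponds to the one-query algorithm of Bernstein and Vazirani [6], and a tree of depth $m$ to $m$ successive runs of it. We draw the consequences first and prove the theorem in Section 3.2.

### 3.1 Consequences for the Tradeoff

**Corollary 2.** *If $\rho C\le4m^2$ for an integer $m\ge1$, then*

$$n\le(2m+2)^2\binom{2t+m}{m}\le\big(16e(1+2t/m)\big)^m. \tag{3}$$

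*In particular:*

*(a) If $t=O(\log n)$, then $\rho C=\Omega(\log^2n)$. If $t=(\log n)^{O(1)}$, then $\rho C=\Omega((\log n/\log\log n)^2)$.*

*(b) There is an absolute $c>0$ such that, for all integers $k\ge2$ and $m\ge1$, an unskewed local reduction on $k^m$ labels with $C\le4m^2$ has $t\ge ckm$.*

*Proof.* The terms of (2) are nonincreasing, so $(m+1)(1-\sqrt{N_m/n})_+^2\le m$. Hence

$$\sqrt{N_m/n}\ge1-\sqrt{1-\tfrac1{m+1}}\ge\tfrac1{2m+2},$$

which is the first inequality in (3). Note that $t\ge1$, since otherwise the sum in (2) diverges. With $\tau=2t/m$, the entropy bound for binomial coefficients gives $N_m\le\varphi(\tau)^m$, where

$$\varphi(\tau)=(1+\tau)(1+1/\tau)^\tau\le e(1+\tau).$$

Also $(2m+2)^2\le16^m$, which completes (3).

For (a), take $m=\lceil\sqrt{\rho C}/2\rceil$. If $t\le K\ln n$, then $\mu=m/\ln n$ satisfies $1\le\mu\ln(16e(1+2K/\mu))$, so $\mu$ is bounded away from zero. The second claim follows from $\ln n\le m\ln(16e(1+2t))$.

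For (b), inequality (3) gives $k\le16e(1+\tau)$, so $\tau\ge k/(32e)$ when $k\ge32e$. For smaller $k$ it suffices to bound $\tau$ away from zero. If $m<12$, then $\tau\ge2/11$. If $m\ge12$, then

$$2\le k\le(2m+2)^{2/m}\varphi(\tau)\le1.73\,\varphi(\tau),$$

whereas $\varphi(\tau)\to1$ as $\tau\to0$. □

**Corollary 3.** *Let $C^*(n,t)$ be the infimum of the multipliers of unskewed local reductions with computation $t$. Fix $m\ge1$ and let $n\to\infty$. If $t^{m-1}=o(n)$, then $C^*(n,t)\ge4m^2-o(1)$. If also $t\ge2mn^{1/m}$, then $C^*(n,t)\to4m^2$.*

*Proof.* We have $N_j=o(n)$ for $j<m$, so the first $m$ terms of (2) tend to 1. For the upper bound, use (1) with $k$ the least power of 2 that is at least $n^{1/m}$. □

### 3.2 Analysis of a Local Reduction

Let $H$ be the Euclidean space with one block $\mathbb R^2$ for each regression problem, and let $J(v_1,v_2)=(-v_2,v_1)$. Put $s_i(y)=2a_i(y)-1$. Define a block diagonal operator $M_y$ on $H$ as follows. Its block is zero for $i\notin T(y)$. For $i\in T(y)$, with $s=s_i(y)$, its block is the rotation

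$$(I+sJ)(I-sJ)^{-1}=\frac{1-s^2}{1+s^2}\,I+\frac{2s}{1+s^2}\,J. \tag{4}$$

We place these operators in a polynomial family. Extend all spaces and maps to complex scalars, and attach two complex variables to each problem. Let $M=M(\xi)$ be the block diagonal operator whose $i$th block has these two variables as eigenvalues on the two orthonormal eigenvectors of $J$. Then $M_y=M(\xi^y)$ for a point $\xi^y$ with at most $2t$ nonzero coordinates, each of modulus 1.

For a polynomial $F$ in $\xi$, write $F[y]=F(\xi^y)$. The symbol $\mathbf E$ denotes expectation when the variables are independent and uniform on the unit circle, in which case $M$ is unitary. Let $e_1,\ldots,e_n$ be the standard basis of $\mathbb R^n$, and set $q=\sqrt{\rho C}/2$.

*Proof of Theorem 1.* We use Lemmas 4 and 5 below. Lemma 5 provides vectors $u_y\in H$ with $\|u_y\|^2\le q$, and a single real linear contraction $U:\mathbb R\oplus H\to\mathbb R^n\oplus H$, such that

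$$U(1,M_yu_y)=(e_y,u_y)\qquad\text{for all }y. \tag{5}$$

Define vector-valued polynomials by

$$(\psi_0,g_0)=U(1,0),\qquad(\psi_j,g_j)=U(0,Mg_{j-1}),\qquad\Psi_j=\psi_0+\cdots+\psi_j .$$

Both $\psi_j$ and $g_j$ are homogeneous of degree $j$. Whenever $\|M\|\le1$, we have $\sum_{l\le j}\|\psi_l\|^2+\|g_j\|^2\le1$. Homogeneous polynomials of different degrees are orthogonal under $\mathbf E$, so $\mathbf E\|\Psi_j\|^2\le1$. Lemma 4, applied to each coordinate of $\Psi_j$, now gives

$$\sum_y\langle e_y,\Psi_j[y]\rangle^2\le N_j\sum_y\mathbf E|\langle e_y,\Psi_j\rangle|^2\le N_j .$$

By the triangle inequality in $\mathbb R^n$,

$$\frac1n\sum_y\|e_y-\Psi_j[y]\|^2\ge\frac1n\sum_y\big(1-\langle e_y,\Psi_j[y]\rangle\big)^2\ge\Big(1-\sqrt{N_j/n}\Big)_+^2. \tag{6}$$

Next fix $y$, and let $r_j=u_y-\sum_{l\le j}g_l[y]$, with $r_{-1}=u_y$. By linearity,

$$U\Big(1,M_y\sum_{l<j}g_l[y]\Big)=\Big(\Psi_j[y],\sum_{l\le j}g_l[y]\Big).$$

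Subtracting this from (5) gives $U(0,M_yr_{j-1})=(e_y-\Psi_j[y],r_j)$. Therefore $\|e_y-\Psi_j[y]\|^2+\|r_j\|^2\le\|r_{j-1}\|^2$, which telescopes to

$$\sum_{l\le j}\|e_y-\Psi_l[y]\|^2+\Big\|u_y-\sum_{l\le j}g_l[y]\Big\|^2\le\|u_y\|^2\le q. \tag{7}$$

Average (7) over $y$, insert (6), and let $j\to\infty$. □

#### 3.2.1 Counting Monomials

**Lemma 4.** *If $F$ is a scalar- or vector-valued polynomial of degree at most $j$, then $\|F[y]\|^2\le N_j\,\mathbf E\|F\|^2$ for every $y$.*

*Proof.* Monomials are orthonormal under $\mathbf E$, so $\mathbf E\|F\|^2$ is the sum of the squared norms of the coefficients. At most $N_j$ monomials of degree at most $j$ are nonzero at $\xi^y$, and each has modulus 1 there. Apply Cauchy–Schwarz. □

#### 3.2.2 Constructing the Contraction

**Lemma 5.** *There are vectors $u_y\in H$, with blocks $u_{y,i}$, and a real linear contraction $U$ satisfying (5), such that for all $y$,*

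$$\|u_y\|^2\le\sum_i\frac{2}{1+s_i(y)^2}\,\|u_{y,i}\|^2\le q. \tag{8}$$

*Proof.* Take the coefficients $\lambda_i(y)$ of Lemma 6 below, whose existence also shows $C>0$. Define $c_i>0$ by $c_i^2=\sqrt{\rho/C}\,\min_{z\in B_i}w_i(z)$, and set

$$v_i(y)=\big(c_i\lambda_i(y),\ w_i(y)/c_i\big),\qquad u_{y,i}=\tfrac1{\sqrt8}\,(I-s_i(y)J)\,v_i(y).$$

These vectors vanish for $i\notin T(y)$. By (4), the $i$th block of $M_yu_y$ is $\frac1{\sqrt8}(I+s_i(y)J)v_i(y)$.

For $i\in T(y)$ we have $c_i^2\le\sqrt{\rho/C}\,w_i(y)$ and $w_i(y)/c_i^2\le\sqrt{\rho C}$. Hence

$$\sum_i\|v_i(y)\|^2\le\sqrt{\rho/C}\sum_iw_i(y)\lambda_i(y)^2+\sqrt{\rho C}\sum_iw_i(y)\le4q .$$

Since $\|u_{y,i}\|^2=(1+s_i(y)^2)\|v_i(y)\|^2/8$ and $|s_i(y)|\le1$, this proves (8).

For $v,v'\in\mathbb R^2$ and real $s,s'$, antisymmetry of $J$ gives

$$\langle(I-sJ)v,(I-s'J)v'\rangle-\langle(I+sJ)v,(I+s'J)v'\rangle=2(s'-s)\langle Jv,v'\rangle .$$

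Summing over blocks,

$$\langle u_y,u_z\rangle-\langle M_yu_y,M_zu_z\rangle=\frac12\sum_i\big(a_i(z)-a_i(y)\big)\big(\lambda_i(y)w_i(z)-\lambda_i(z)w_i(y)\big)=1-\delta_{yz}. \tag{9}$$

The last step applies (10) to both $(y,z)$ and $(z,y)$.

Thus the families $(1,M_yu_y)$ and $(e_y,u_y)$ have the same Gram matrix, so (5) defines an isometry on the span of the first family. Extend it by zero on the orthogonal complement. □

#### 3.2.3 Linearizing the Decoder

This is the only step that uses locality.

**Lemma 6.** *For every $y$ there are reals $\lambda_i(y)$, zero for $i\notin T(y)$, such that $\sum_iw_i(y)\lambda_i(y)^2\le C$ and*

$$\sum_i\lambda_i(y)\,w_i(z)\,\big(a_i(z)-a_i(y)\big)=1-\delta_{yz}\qquad\text{for all }z. \tag{10}$$

*Proof.* The case $z=y$ is automatic. Give $\mathbb R^{T(y)}$ the norm $\|v\|_y^2=\sum_iw_i(y)v_i^2$, and define $b(z)\in\mathbb R^{T(y)}$ by

$$b_i(z)=\frac{w_i(z)}{w_i(y)}\big(a_i(z)-a_i(y)\big).$$

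Let $\nu=\nu_+-\nu_-$ be a signed measure on $Y\setminus\{y\}$ with $\|\nu\|_1\le1$, split into its positive and negative parts. Write $\nu(F)=\sum_z\nu(z)F(z)$.

For $0<\epsilon\le1$, let $P_\pm$ be the distribution proportional to a unit mass at $y$ plus $\epsilon\nu_\pm$. For $i\in T(y)$, and with constants depending only on $\rho$,

$$P_\pm(y)=1-\epsilon\nu_\pm(1)+O(\epsilon^2),\qquad p_i^\pm=a_i(y)+\epsilon\nu_\pm(b_i)+O(\epsilon^2).$$

Moreover, $W_i^-\le(1+\rho\epsilon)P_-(y)w_i(y)$.

Let the regressor outputs $f^+$ be optimal for $P_+$. Let $f^-$ agree with $f^+$ on $T(y)$ and be optimal for $P_-$ elsewhere. By locality, both produce the same estimate $Q(y)$. The guarantee for $(P_+,f^+)$ forces $Q(y)=P_+(y)$. The guarantee for $(P_-,f^-)$ then gives

$$|P_+(y)-P_-(y)|\le\sqrt{C(1+\rho\epsilon)}\;\|p^+-p^-\|_y. \tag{11}$$

Dividing by $\epsilon$ and letting $\epsilon\to0$ yields $|\nu(1)|\le\sqrt C\,\|\nu(b)\|_y$. By scaling, this holds for every $\nu$.

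Hence $\nu(b)\mapsto\nu(1)$ is a well-defined linear functional of norm at most $\sqrt C$ on a subspace of $\mathbb R^{T(y)}$. Represent it by a vector $\lambda(y)$ with $\|\lambda(y)\|_y^2\le C$. Taking $\nu$ to be the unit mass at $z$ gives (10). □

## 4 The Leading Constant at Fixed Depth

Theorem 1 counts every monomial in a label's variables. A tree uses only monomials with one variable from each level, of which there are at most $(t/m)^m$. We show that any nearly optimal reduction has levels too, determined by the sizes of the sets $B_i$.

**Theorem 7.** *Fix $m\ge1$. Any sequence of unskewed local reductions with $n\to\infty$ and $C\le4m^2+o(1)$ has $t\ge(1-o(1))\,m\,n^{1/m}$.*

Conditional PECOC attains $t=m(n^{1/m}-1)$ whenever $n^{1/m}$ is a power of 2.

*Proof.* Suppose not. Passing to a subsequence and increasing $t$ if necessary, we may take $t=\lfloor(1-\epsilon)mn^{1/m}\rfloor$ for a fixed $\epsilon\in(0,1)$. Then $n=\Theta(t^m)$, $N_j=O(t^j)$ for $j\le m$, and $q\le m+o(1)$.

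For quantities indexed by labels, write $\alpha_y\approx\alpha'_y$ if $\frac1n\sum_y\|\alpha_y-\alpha'_y\|^2\to0$. This relation is preserved by contractions, even ones that depend on $y$.

*Step 1: the inequalities are nearly tight.* By (6), the terms $l<m$ of (7) have total average at least $m-o(1)$. The remaining terms, and the slack, must therefore vanish on average. Taking $j=m-1$ and $j=m$ in (7),

$$u_y\approx\sum_{l<m}g_l[y],\qquad\Psi_m[y]\approx e_y,\qquad\frac1n\sum_y\big(q-\|u_y\|^2\big)\to0. \tag{12}$$

Since $\sum_y\langle e_y,\Psi_{m-1}[y]\rangle^2\le N_{m-1}=o(n)$, we also have

$$\langle e_y,\psi_m[y]\rangle\approx1. \tag{13}$$

Split $M_y=K_y+S_y$ into the multiples of $I$ and of $J$ in (4). By (8),

$$\|K_yu_y\|^2\le\sum_i\frac{1-s_i(y)^2}{1+s_i(y)^2}\,\|u_{y,i}\|^2\le q-\|u_y\|^2,$$

so $K_yu_y\approx0$.

*Step 2: the problems fall into levels.* For $0\le l<m$, put problem $i$ in level $l$ if

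$$n\,t^{-l-1/2}<|B_i|\le n\,t^{-l+1/2}.$$

The levels are disjoint. Let $\Pi_l$ be the projection onto the blocks of level $l$. We claim that

$$g_l[y]\approx\Pi_l\,g_l[y]. \tag{14}$$

Write $U(0,v)=(Av,Dv)$, so that $A$ and $D$ are contractions. Fix $l$, and let $h^y$ be the $y$th row of $A(MD)^{m-1-l}$. It is a vector-valued polynomial of degree $m-1-l$, and

$$\langle e_y,\psi_m[y]\rangle=\big\langle M_y^{\top}h^y[y],\ g_l[y]\big\rangle .$$

Both vectors on the right have norm at most 1, so (13) implies

$$g_l[y]\approx M_y^{\top}h^y[y]. \tag{15}$$

In particular, the part of $g_l[y]$ outside $T(y)$ is $\approx0$.

Call $i$ *small* if $|B_i|\le nt^{-l-1/2}$. By Lemma 4 and $\mathbf E\|g_l\|^2\le1$,

$$\sum_y\ \sum_{\text{small }i\in T(y)}\|g_{l,i}[y]\|^2\le N_l\sum_{\text{small }i}|B_i|\;\mathbf E\|g_{l,i}\|^2\le N_l\,n\,t^{-l-1/2}=o(n).$$

Call $i$ *large* if $|B_i|>nt^{-l+1/2}$. Since $\sum_i|B_i|\le nt$, there are at most $t^{l+1/2}$ large problems. For unitary $M$ we have $\sum_y\|h^y_i\|^2\le2$, because these entries form two columns of a contraction. By Lemma 4,

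$$\sum_y\ \sum_{\text{large }i}\|h^y_i[y]\|^2\le2N_{m-1-l}\,t^{l+1/2}=O(t^{m-1/2})=o(n).$$

As $M_y$ is a block diagonal contraction, (15) shows that the part of $g_l[y]$ on large problems is also $\approx0$. This proves (14).

Combining (12) and (14) gives $g_l[y]\approx\Pi_lu_y$. Hence $K_yg_l[y]\approx\Pi_lK_yu_y\approx0$, and

$$M_y\,g_l[y]\approx S_y\Pi_l\,g_l[y]\qquad(0\le l<m). \tag{16}$$

*Step 3: counting again.* Attach one real variable $\sigma_i\in[-1,1]$ to each problem, and let $S=S(\sigma)$ have blocks $\sigma_iJ$. Then $S_y=S(\sigma^y)$ for a point $\sigma^y$ supported on $T(y)$. Define

$$\tilde g_0=g_0,\qquad\tilde g_{l+1}=DS\,\Pi_l\,\tilde g_l,\qquad\Phi=AS\,\Pi_{m-1}\,\tilde g_{m-1}.$$

All factors are contractions, so $\|\Phi(\sigma)\|\le1$. Induction using (16) gives $\tilde g_l(\sigma^y)\approx g_l[y]$ for $l<m$, and then $\Phi(\sigma^y)\approx\psi_m[y]$. By (13), $\langle e_y,\Phi(\sigma^y)\rangle\approx1$.

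Every monomial of $\Phi$ has exactly one variable from each level. If $T(y)$ contains $t_l$ problems of level $l$, then at most $\prod_lt_l\le(t/m)^m$ of these monomials are nonzero at $\sigma^y$. Each has absolute value at most 1 there, and the monomials are orthonormal under uniformly random signs $\sigma$. The argument of Lemma 4 therefore gives

$$(1-o(1))\,n=\sum_y\langle e_y,\Phi(\sigma^y)\rangle^2\le(t/m)^m\;\mathbf E_\sigma\|\Phi\|^2\le(1-\epsilon)^m\,n,$$

a contradiction. □

When $m$ grows with $n$, as for the binary tree, Corollary 2 leaves a constant factor undetermined. We do not know whether (1) is exactly optimal there.

## 5 Reductions with Additive Error

Lemma 6 uses the fact that perfect regressors give perfect estimates. The lower bound survives when they give only approximate ones.

**Theorem 8.** *There is an absolute $c'>0$ with the following property. Suppose an unskewed local reduction satisfies $\ell_P(Q)\le C\operatorname{reg}_P(f)+\beta^2$ for all $P$ and $f$, where $C\ge1$ and $0<\beta\le1$. Then (2) holds with $n$ replaced by $n'/2$, for every positive integer $n'\le\min\{n,\ c'/\sqrt{C\beta}\}$.*

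*Proof.* In the proof of Lemma 6 we have $P_\pm(y)\ge1/2$, so the two uses of the guarantee add at most $2\sqrt2\,\beta$ to the right side of (11). Take $\epsilon=\sqrt\beta$, and note that $\|\nu(b)\|_y\le\|\nu\|_1$. For a suitable absolute $c'$ and $\eta=\sqrt{C\beta}/c'$, we obtain

$$|\nu(1)|\le\sqrt C\,\|\nu(b)\|_y+\eta\,\|\nu\|_1\qquad\text{for all }\nu .$$

Apply Hahn–Banach to the functional $(\nu(b),\nu)\mapsto\nu(1)$, with the right side as norm. This gives $\lambda(y)$ with $\|\lambda(y)\|_y^2\le C$ for which (10) holds within $\eta$ when $z\ne y$, and exactly when $z=y$.

The right side of (9) becomes $1-G_{yz}$, where $G$ is symmetric with unit diagonal and off-diagonal entries of absolute value at most $\eta$. Restrict to any $n'\le1/\eta$ labels. There $G$ has eigenvalues in $[0,2]$, so it is the Gram matrix of unit vectors $e'_y$ satisfying $\sum_y|\langle e'_y,\psi\rangle|^2\le2\|\psi\|^2$ for all $\psi$.

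Lemma 5 and the proof of Theorem 1 now apply with $e'_y$ in place of $e_y$. The only change is that $N_j/n$ in (6) becomes $2N_j/n'$. □

By the calculation in Corollary 2, a constant multiplier therefore requires $t\ge\min\{n,1/\beta\}^{\Omega(1)}$. If $\beta\le n^{-\Omega(1)}$, computation $O(\log n)$ still forces $C=\Omega(\log^2n)$.
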